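# Limits of Strapdown INS Tumbling Alignment: Sharp Accuracy and Duration Bounds for Unknown Memoryless Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tumbling makes ground alignment of a strapdown inertial navigation system (INS) globally observable when the only sensor errors are constant biases. We determine the cost of enlarging this error model. The sensor is an unknown, time-invariant, memoryless, bi-Lipschitz function of angular rate and specific force. The table motion is unmeasured, and the latitude is known and nonpolar. Attitude can then be recovered only up to the choice of body axes and a polarity reversal.

Let $\kappa$ be the horizontal Earth rate and $\varepsilon\ll\kappa$ a bound on the noise, with rates in units of the top table rate and specific force in units of gravity. We prove that the best attainable leveling error has order $\varepsilon$ for affine sensors but order $\varepsilon/\kappa$ in general, however long the tumbling lasts. If $\varepsilon\le\kappa^2$, this loss already occurs for quadratic sensors. There is no further loss in order: an explicit maneuver, specified in the local-level frame, calibrates every sensor in the class well enough for subsequent static alignment with full attitude error $O(\varepsilon/\kappa)$. Its duration is $O(\kappa/\varepsilon^3)$, and this order is optimal. The same construction shows that, without noise, $2p+4$ generic test turns suffice for any $p$-parameter analytic sensor model with an analytic compensator.

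## I. INTRODUCTION

Ground alignment extracts attitude from gravity and the Earth rate. Sensor errors can imitate a change in either vector, so the unit is often tumbled to separate the errors from the attitude. The benefit was first analyzed with linearized models [2], [3]. Wu, Zhang, Wu, Hu, and Hu [1] treated the nonlinear equations directly. With constant biases as the only errors, they found that static alignment is unobservable and that successive rotations about two axes restore global observability.

Their method was later applied to rotary marine systems [4]. Calibration without a precise attitude reference has been developed for scale factors and misalignments [5], and for a 51-state model that includes gyroscope $g$-sensitivity and accelerometer cross-coupling [6]. Each of these works fixes a finite list of error terms. Three questions remain:

1) Can adding terms to the list cause a loss of accuracy that no tumbling strategy repairs?

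2) What accuracy survives if there is no list at all?

3) How long must the unit be tumbled to reach that accuracy?

We answer them, up to constant factors, for memoryless sensors. Two ideas are borrowed from outside the alignment literature. Measuring the size of the indistinguishable set under bounded disturbances follows Hernandez, Tsotsos, and Soatto [7]. The principle that known dynamics identify an unknown injective sensor, up to transformations that respect the dynamics, is developed by Ahuja, Hartford, and Bengio [8]. That principle does not say which transformations occur in alignment, and it gives neither an accuracy nor a duration. Here the transformations are constrained by the Earth's rotation, and the small size of the Earth rate sets the limits.

Section II states the problem. Section III constructs the maneuver and proves the bounds. Section IV gives numerical values, and Section V concludes. The lemmas are proved in the Appendix.

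The main contributions are two lower bounds and a construction that matches both. The first bound shows that quadratic error terms can make leveling as ill-conditioned as gyrocompassing (Theorem 3). The second shows that calibration without a model needs time of order $\kappa/\varepsilon^3$ (Theorem 4). The construction (Theorems 1 and 2) uses a slow turn whose every instantaneous reading is also the reading of a unit at rest. Table I collects the accuracy results.

**TABLE I.** Best worst-case error over all maneuvers, for small $\varepsilon/\kappa$, up to body axes and polarity

| Unknown bi-Lipschitz sensor | Leveling | Full attitude |
|---|---|---|
| Affine | $\Theta(\varepsilon)$ | $\Theta(\varepsilon/\kappa)$ |
| Quadratic, with $\varepsilon\le\kappa^2$ | $\Theta(\varepsilon/\kappa)$ | $\Theta(\varepsilon/\kappa)$ |
| Arbitrary memoryless | $\Theta(\varepsilon/\kappa)$ | $\Theta(\varepsilon/\kappa)$ |

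## II. PROBLEM STATEMENT OF ALIGNMENT AND ACCURACY

Let $E,N,U$ be the east, north, and up axes of the local-level frame, and let $e_1,e_2,e_3$ be the body axes. Time is scaled so that the top table rate is 1. We assume that the Earth rate satisfies $\Omega\le1/4$ and that the latitude $L$ is known and nonpolar. The Earth rate vector is

$$a=\kappa N+\sigma U,\qquad \kappa=\Omega\cos L>0,\quad \sigma=\Omega\sin L .$$

Write $R_x(\theta)$ for the rotation by $\theta$ about $x$, and put $H=R_U(\pi/2)$ and $M=R_N(\pi)$. The matrix norm is the operator norm.

A *motion* is a Lipschitz path $C(t)\in SO(3)$ of body-to-local attitude matrices. As in [1], the ground velocity is zero. The rates $v,b$ and the *signal* $z=(w,u)$ of a motion are defined almost everywhere by

$$\dot C=(v\times)C=C(b\times),\qquad w=b+C^Ta,\qquad u=C^TU . \tag{1}$$

Thus $w$ is the inertial angular rate and $u$ is the specific force in units of gravity. Differentiating $u$ gives

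$$k:=\dot u+w\times u=\kappa\,C^TE,\qquad u\times k=\kappa\,C^TN . \tag{2}$$

A *maneuver* is a motion of finite duration with $|v|\le1$.

At rest in attitude $A$, the signal is $s(A)=(A^Ta,A^TU)$. We will use

$$\tfrac{\kappa}{2}\|A-B\|\le|s(A)-s(B)|\le2\|A-B\| . \tag{3}$$

For the left inequality, $A-B$ has two equal singular values and one zero singular value. Hence $\|A-B\|\le|(A-B)^TN|+|(A-B)^TU|$, and we substitute $\kappa N=a-\sigma U$.

Fix $K>1$ and the sensor range $Z=\{|w|\le2\}\times S^2$. A *sensor* is any map $F:Z\to\mathbb R^6$ with

$$K^{-1}|z-z'|\le|F(z)-F(z')|\le K|z-z'| . \tag{4}$$

The model of [1] is $F(z)=z+\text{constant}$. Only the noisy output of $F$ is recorded, and neither $F$ nor the maneuver is known to the estimator.

An *$\varepsilon$-alternative* to a maneuver and sensor $(C,F)$ is a motion $\tilde C$ with signal $\tilde z$ in $Z$, together with a sensor $\tilde F$, such that

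$$|\tilde F(\tilde z(t))-F(z(t))|\le\varepsilon\quad\text{for almost every }t. \tag{5}$$

The two experiments can then produce the same record with noise at most $\varepsilon/2$ each.

Some alternatives are unavoidable. For $J\in\{I,M\}$ and $Q\in SO(3)$, the signal of $JCQ$ is $S_{J,Q}z$, where

$$S_{I,Q}(w,u)=(Q^Tw,\,Q^Tu),\qquad S_{M,Q}(w,u)=(Q^T(w-2\sigma u),\,-Q^Tu).$$

The linear map $S_{J,Q}^{-1}$ satisfies (4) whenever $K\ge1+2\Omega$, and on $JCQ$ it reproduces the record of a perfect sensor on $C$. The matrix $Q$ is the choice of body axes, which is a convention for an uncalibrated unit. It leaves $v$, and hence the azimuth of every table axis, unchanged. The choice $J=M$ reverses the accelerometer polarity. We measure errors modulo $J$ and $Q$.

The task is to tumble once so that static alignment becomes possible afterward. Suppose the unit is later switched on at rest in an unknown attitude. Call $(A,\tilde A)$ *confusable* if

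$$|\tilde F(s(\tilde A))-F(s(A))|\le\varepsilon . \tag{6}$$

The attitude error and the leveling error of the alternative are

$$d=\min_{J,Q}\sup\|\tilde A-JAQ\|,\qquad d_U=\min_{J,Q}\sup|(\tilde A-JAQ)^TU| , \tag{7}$$

where the suprema run over confusable pairs and are zero if there are none. Let $\Delta(C)$ and $\Delta_U(C)$ be the suprema of $d$ and $d_U$ over all sensors $F$ and all $\varepsilon$-alternatives. Clearly $\Delta_U\le\Delta$. When a subclass of sensors is named, both $F$ and $\tilde F$ are restricted to it.

Even for $F=\tilde F=\mathrm{id}$, both $(A,A)$ and $(A,R_U(\varepsilon/\kappa)A)$ are confusable. Thus $\Delta\ge\sin(\varepsilon/(2\kappa))$, which is the classical gyrocompassing limit [10].

## III. GLOBAL LIMITS OF TUMBLING ALIGNMENT

The constants in $O(\cdot)$ are absolute in Lemmas 1 and 2 and in Theorem 1. In Theorems 2–4 they depend on $K$ only. The same convention applies to $c_0$, which denotes a sufficiently small positive constant. Relations involving signals hold outside a null set of times.

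We need three lemmas, proved in Appendix Sections A–C.

**LEMMA 1** *If the signals of two motions differ by at most $\eta$ on an interval of length 1, then $s(C_1(t))=s(C_2(t))+O(\eta)$ throughout that interval.*

**LEMMA 2** *Suppose the signal of a motion varies by at most $\eta\le c_0\kappa$ on an interval of length at least 2. For $t,t'$ in the interval:*

*a) $s(C(t'))=s(C(t))+O(\eta)$;*

*b) if the length is at least $1/\kappa$, then also $z(t')=s(C(t))+O(\eta)$.*

**LEMMA 3** *Let $\varphi$ be a real-analytic function on a product $\mathcal X\times\Lambda$ of analytic manifolds, with $\Lambda$ connected, and let $m>\dim\mathcal X$. For almost every $(\lambda_1,\dots,\lambda_m)$, each $x$ with $\varphi(x,\lambda_i)=0$ for all $i$ satisfies $\varphi(x,\cdot)\equiv0$.*

Lemma 3 is the dimension count of Sontag [9]. We also record a consequence of (1). For two motions, put $G=C_1C_2^T$ and $W(t)=\exp(t\,a\times)$. Then

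$$\frac{d}{dt}(WGW^T)=WC_1\big((w_1-w_2)\times\big)C_2^TW^T , \tag{8}$$

and the right side has norm $|w_1-w_2|$.

### A. A Maneuver for Arbitrary Sensors

Define $v_\pm=\kappa(\pm E-N)$. Since $v_\pm+a=H^{\mp1}a$, a unit turning at rate $v_\pm$ has the signal

$$z(t)=s\big(H^{\pm1}C(t)\big). \tag{9}$$

At each instant, any sensor therefore reads exactly what it would read at rest with the heading changed by a quarter turn. Both turns have period $P=\sqrt2\,\pi/\kappa$, and $Hv_+=-v_-$.

Let $0<h\le c_0\kappa$ and $\gamma=h/\kappa$. The *survey of resolution $h$* consists of the following pieces.

*1) Circles.* Choose $O(\gamma^{-2})$ circles $A(t)=\exp(t\,v_+\times)A(0)$ so that every attitude is within $\gamma$ of one of them. This is possible because such a circle is specified by the unit vector $A^Tv_+/|v_+|$, which we let run through a $\gamma$-net of $S^2$. For each circle put

$$B(t)=HA(t)=\exp(-t\,v_-\times)B(0).$$

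Choose $O(1/h)$ values $t_j\in[0,P]$ so that every $t\in[0,P]$ is within $\gamma/6$ of one of them. With the parameter changing at unit speed, perform:

- two *long turns*, along $A$ from $-1$ up to $P$ and along $B$ from $P+1$ down to $0$;
- for each $j$, an *approach* along $A$ from $t_j-1$ up to $t_j$, followed by a rest of length $1/\kappa$;
- for each $j$, an approach along $B$ from $t_j+1$ down to $t_j$, followed by a rest of length $1/\kappa$.

*2) Links.* Choose a set $\mathcal P$ of $O(\kappa h^{-3})$ attitudes so that every $s(A)$ is within $h/2$ of $s(\mathcal P)$. It suffices to take $O(h^{-2})$ values of $u$ and $O(\kappa/h)$ headings for each. Let $\mathcal N$ be a maximal $\gamma$-separated set of attitudes. For each $A\in\mathcal P$ and $D\in\mathcal N$ with $\|A-D\|\le3\gamma$, rest at $A$ for time 2, make the shortest turn to $D$ at unit rate, and rest for time 2. Each $A\in\mathcal P$ has at least one link and at most $O(1)$ links.

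Join all pieces by shortest turns at unit rate. The circles take time $O(\gamma^{-2}h^{-1}\kappa^{-1})=O(\kappa h^{-3})$, and so do the links. The survey thus lasts $O(\kappa h^{-3})$.

The first theorem assumes no sensor model. It uses only the fact that nearly equal signals must receive nearly equal explanations.

**THEOREM 1** *Let $0<h\le\eta\le c_0\kappa$ and $\delta=\eta/\kappa$. Let $C$ be the survey of resolution $h$. Let $\tilde C$ be a motion on the same interval with $|\tilde v|\le\eta/h$ and*

$$|z(t)-z(t')|\le h\ \Longrightarrow\ |\tilde z(t)-\tilde z(t')|\le\eta . \tag{10}$$

*Then, for some fixed $J\in\{I,M\}$ and $Q\in SO(3)$, either*

*1) $\tilde C(t)=Q+O(\delta)$ during all rests of the survey, or*

*2) $\tilde C(t)=JC(t)Q+O(\delta)$ during all rests of the survey.*

**PROOF OF THEOREM 1**

*Step 1: a map between attitudes.* For each attitude $A$, choose a rest whose signal is within $h/2$ of $s(A)$. Let $\Psi(A)$ be the value of $\tilde C$ at its beginning. Any two such rests have signals within $h$ of each other. By (10) and Lemmas 1 and 2a,

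$$s(\tilde C(t))=s(\Psi(A))+O(\eta) \tag{11}$$

whenever $t$ lies in a rest with $|s(C(t))-s(A)|\le h/2$.

Suppose $\|A-A'\|\le\gamma$. By (3), the points of $\mathcal P$ that approximate $A$ and $A'$ lie within $\gamma$ of them. Both are therefore linked to any $D\in\mathcal N$ within $\gamma$ of $A$. The turn in a link lasts $O(\gamma)$, during which $\tilde C$ moves by $O(\gamma\eta/h)=O(\delta)$. With (11) and (3), this gives

$$\|A-A'\|\le\gamma\ \Longrightarrow\ \Psi(A)=\Psi(A')+O(\delta). \tag{12}$$

*Step 2: the two long turns.* Fix one circle. For $t\in[0,P]$, let $X(t)$ and $Y(t)$ be the values of $\tilde C$ when the long turns pass through $A(t)$ and $B(t)$, respectively. Take $t_j$ within $\gamma/6$ of $t$. By (3), the curves $s(A(\cdot))$ and $s(B(\cdot))$ have speed at most $3\kappa$. Shifting their parameter by $t_j-t$ thus changes them by at most $h/2$.

Compare the unit time interval just before the long turn reaches $A(t)$ with the approach to $A(t_j)$. By (9) and (10), Lemma 1 applies to these two pieces of $\tilde C$. The approach ends in a rest to which (11) applies. The same reasoning holds for $B$, so

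$$s(X(t))=s(\Psi(A(t)))+O(\eta),\qquad s(Y(t))=s(\Psi(B(t)))+O(\eta). \tag{13}$$

When the first long turn passes $A(t)$, its signal is $s(B(t))$. This is within $h/2$ of the signal during the long rest at $B(t_j)$. By (10), Lemma 2b, (11), and (13), the signal of $\tilde C$ at that instant is $s(Y(t))+O(\eta)$. Likewise, when the second long turn passes $B(t)$, the signal of $\tilde C$ is $s(X(t))+O(\eta)$.

The $u$-components give $X^TU=Y^TU+O(\eta)$. We insert the $w$-components into (1), remembering that the second turn runs backward in $t$:

$$\dot X=X\big((Y^Ta-X^Ta)\times\big)+O(\eta),\qquad \dot Y=Y\big((Y^Ta-X^Ta)\times\big)+O(\eta). \tag{14}$$

*Step 3: closing the circle.* Put $G=XY^T$. The two body rates in (14) agree, so $\dot G=O(\eta)$. Also $GU=U+O(\eta)$ at every $t$. Since $P=O(1/\kappa)$, there is a constant $\beta\in[-\pi,\pi]$ with $G(t)=R_U(\beta)+O(\delta)$ on $[0,P]$. Up to $O(\eta)$, the local-frame rate of $X$ is

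$$Ga-a=\kappa(GN-N)+\sigma(GU-U)=v_*+O(\eta),\qquad v_*=\kappa(R_U(\beta)N-N).$$

It follows that $X(t)=\exp(t\,v_*\times)X(0)+O(\delta)$.

Because $A(P)=A(0)$, (13) and (3) give $X(P)=X(0)+O(\delta)$. The number of revolutions,

$$P|v_*|/(2\pi)=\sqrt2\,|\sin(\beta/2)|\in[0,\sqrt2],$$

is therefore within $O(\delta)$ of 0 or 1. Hence $\beta=-\mu\pi/2+O(\delta)$ for some $\mu\in\{0,1,-1\}$. Writing $v_0=0$ and $v_{\pm1}=v_\pm$, we have $v_*=v_\mu+O(\eta)$ and $Y=H^\mu X+O(\delta)$. Since $\exp(Pv_\mu\times)=I$, every $A$ on the circle and every real $t$ satisfy

$$\Psi(HA)=H^\mu\Psi(A)+O(\delta),\qquad \Psi(e^{t\,v_+\times}A)=e^{t\,v_\mu\times}\Psi(A)+O(\delta). \tag{15}$$

*Step 4: all attitudes.* By (12), the relations (15) extend to every $A\in SO(3)$, with $\mu$ possibly depending on $A$. For small $\delta$, the first relation determines $\mu$ uniquely, and (12) shows that it has the same value at attitudes within $\gamma$ of each other. Since $SO(3)$ is connected, $\mu$ is constant.

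Define a homomorphism $\chi$ by $\chi(R)=I$, $R$, or $MRM$ for $\mu=0$, $1$, or $-1$, respectively. As $MHM=H^{-1}$ and $Mv_+=v_-$, (15) says that

$$\Psi(RA)=\chi(R)\Psi(A)+O(\delta)$$

when $R$ is $H$ or a rotation about $v_+$. The axes $v_+$ and $Hv_+$ are perpendicular. By the Euler angle decomposition, every rotation has the form $R_1HR_2H^3R_3$ with each $R_i$ about $v_+$. Seven applications give $\Psi(R)=\chi(R)\Psi(I)+O(\delta)$ for all $R$. By (11), this is case 1 if $\mu=0$ and case 2 otherwise. ∎

**THEOREM 2** *Let $0<\varepsilon\le c_0\kappa$. The survey of resolution $\varepsilon$ has duration $O(\kappa\varepsilon^{-3})$ and satisfies $\Delta=O(\varepsilon/\kappa)$. There is also a body-rate program of duration $O(\kappa\varepsilon^{-6})$ that achieves $\Delta=O(\varepsilon/\kappa)$ from every initial attitude.*

**PROOF OF THEOREM 2** For an $\varepsilon$-alternative, (4) and (5) give

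$$|\tilde z(t)-\tilde z(t')|\le K^2|z(t)-z(t')|+2K\varepsilon , \tag{16}$$

and the same holds with $z$ and $\tilde z$ exchanged. Also $|\tilde v|\le9/4$. Theorem 1 therefore applies with $h=\varepsilon$ and $\eta=3K^2\varepsilon$.

In case 1, Lemma 2b gives $\tilde z=s(Q)+O(\delta)$ on all long rests. The exchanged form of (16) then makes the true signals on these rests agree within $O(\delta)$. This is impossible for small $\delta$, because the rests near $A(0)$ and $A(P/2)$ have nearly opposite $u$. So case 2 holds.

Let $(A,\tilde A)$ be confusable, and take a rest whose signal is within $h/2$ of $s(A)$. On this rest, (4)–(6) give

$$|\tilde z-s(\tilde A)|\le K(2\varepsilon+Kh/2)\le\eta .$$

Apply Lemma 1 to $\tilde C$ and the constant motion $\tilde A$. With (3), we obtain

$$\tilde A=\tilde C(t)+O(\delta)=JC(t)Q+O(\delta)=JAQ+O(\delta).$$

For the second assertion, let $C_*$ be the survey of resolution $\varepsilon'=(1+2K)\varepsilon$. Let $\{A_i\}$ be an $\varepsilon$-net of $SO(3)$ with $O(\varepsilon^{-3})$ points. Program the relative attitude $C(0)^TC(t)$ to run through each path $A_i^TC_*$ in turn. For some $i$, we have $\|C(0)A_i^T-I\|\le\varepsilon$. On that run, $C$ has the same body rate as $C_*$, and their signals differ by at most $2\varepsilon$. An $\varepsilon$-alternative to $(C,F)$ thus restricts to an $\varepsilon'$-alternative to $(C_*,F)$, and the first assertion applies. ∎

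**REMARK 1** The survey is specified relative to the local-level frame, as is the east-west rotation in [1]. The longer program can be executed with no knowledge of the attitude. In both cases the proof also bounds the attitude error at the rests of the survey itself.

### B. Lower Bound on Leveling Error

Leveling is ordinarily far more accurate than gyrocompassing. The next theorem shows that this advantage ends at degree two.

**THEOREM 3** *Let $0<\varepsilon\le c_0\kappa$.*

*1) Every maneuver, of any duration, has $\Delta_U\ge\varepsilon/(10\kappa)$. If $\varepsilon\le\kappa^2$, this remains true for sensors that are polynomials of degree at most two.*

*2) For affine sensors, every maneuver has $\Delta_U\ge\varepsilon/4$, and some maneuver of duration $O(1)$ has $\Delta_U=O(\varepsilon)$.*

**PROOF OF THEOREM 3** 1) Let $F=\mathrm{id}$, $\theta=\varepsilon/(2\kappa)$, and $R(u)=R_{e_3}(\theta u_3)$. Given any maneuver $C$, set $\tilde C=CR(u)^T$. By (1),

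$$\tilde u=R(u)u,\qquad \tilde w=R(u)w-\theta\dot u_3e_3 .$$

In particular, $|\tilde w|\le3/2$ and $\tilde u_3=u_3$, so $R(\tilde u)=R(u)$. Applying (2) to $\tilde C$ gives $|\dot u_3-(\tilde u\times\tilde w)_3|\le\kappa$. Consequently the memoryless map

$$\tilde F(w,u)=\big(R(u)^Tw+\theta(u\times w)_3\,e_3,\ \ R(u)^Tu\big) \tag{17}$$

satisfies $|\tilde F(\tilde z)-z|\le\theta\kappa=\varepsilon/2$.

Replacing $R(u)^T$ in (17) by $I-\theta u_3(e_3\times)$ gives a quadratic map. This changes $\tilde F(\tilde z)$ by at most $\theta^2|\tilde z|/2\le\theta^2$, which is at most $\varepsilon/4$ when $\varepsilon\le\kappa^2$. Both maps have derivative $I+O(\theta)$ on the convex hull of $Z$, so both satisfy (4). Each thus gives an $\varepsilon$-alternative in the stated range of $\varepsilon$.

The calculation also covers constant motions. Hence $(A,AR(u)^T)$ is confusable for every $A$, where $u=A^TU$. Take the perpendicular directions $u=e_1$ and $u'=(e_2+e_3)/\sqrt2$. Then

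$$\big(R(u)u\big)\cdot\big(R(u')u'\big)=-\sin(\theta/\sqrt2)/\sqrt2 .$$

For fixed $J$ and $Q$, the map $u\mapsto(JAQ)^TU=\pm Q^Tu$ preserves perpendicularity. Therefore

$$d_U\ge\frac{\sin(\theta/\sqrt2)}{2\sqrt2}\ge\frac{\theta}{5}=\frac{\varepsilon}{10\kappa}. \tag{18}$$

2) For the lower bound, take $F=\tilde F=\mathrm{id}$ and $\tilde C=C$. Tilt $A$ about a horizontal axis to an attitude $A'$ with $\|A-A'\|=\varepsilon/2$. Both $(A,A)$ and $(A,A')$ are confusable, so $d_U\ge\varepsilon/4$.

For the upper bound, note that differences of points of $Z$ fill a neighborhood of zero. Affine sensors therefore satisfy (4) on all of $\mathbb R^6$, and $\tilde z=\tilde F^{-1}F(z)+O(\varepsilon)$. The last three rows read

$$\tilde u=V_1w+V_2u+\ell+O(\varepsilon), \tag{19}$$

where $[V_1\ V_2]$ has singular values in $[K^{-2},K^2]$.

Let the maneuver rest at nine attitudes, with $u=\pm e_i$ and $u=(e_i+e_j)/\sqrt2$ for $i<j$. Let it leave three of these rests with body rates $e_1,e_2,e_3$. At those instants $w$ jumps by $e_i$, while $u$ and $\tilde u$ are continuous. Hence $V_1=O(\varepsilon)$, and $V_2^{-1}=O(1)$.

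At the nine rests, $|V_2u+\ell|^2=1+O(\varepsilon)$. The opposite pairs give $V_2^T\ell=O(\varepsilon)$, so $\ell=O(\varepsilon)$. The nine equations then give $V_2^TV_2=I+O(\varepsilon)$, and thus $V_2=\pm Q^T+O(\varepsilon)$ for a rotation $Q$. Relation (19) also holds for the signals of a confusable pair, which proves $d_U=O(\varepsilon)$. ∎

**REMARK 2** At a pole, $\kappa=0$ and (17) reproduces every record exactly for all small $\theta$. Even the level is then unobservable. With an unknown sensor, it is the horizontal Earth rate that makes leveling possible.

### C. Lower Bound on Duration

**THEOREM 4** *Let $\varepsilon>0$ and $0<\theta\le c_0$. Every maneuver of duration $T\le c_0\,\varepsilon\kappa^{-3}\theta^{-4}$ has $\Delta\ge\theta/3$. In particular, if $\alpha>0$ and $4\alpha\varepsilon/\kappa\le c_0$, then $\Delta\le\alpha\varepsilon/\kappa$ requires*

$$T>c_0(4\alpha)^{-4}\,\kappa\,\varepsilon^{-3}.$$

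**PROOF OF THEOREM 4** Put $\rho=\kappa\theta K/(K-1)$, which is at most $\kappa/2$ for small $c_0$. There are at least $c\kappa\rho^{-3}$ rest signals at mutual distance at least $2\rho$, with $c>0$ absolute. To obtain them, choose order $\rho^{-2}$ separated values of $u$. For each, choose order $\kappa/\rho$ separated points on the circle of radius $\kappa$ traced by $A^Ta$ as the heading varies.

The open balls of radius $\rho$ about these signals are disjoint. The signal of the maneuver thus spends time at most $T\rho^3/(c\kappa)$ in one of them, centered at $s(A_0)$, say.

Let $A_1=R_U(\theta)A_0$. Then $s(A_1)-s(A_0)=(q,0)$ with $|q|\le\kappa\theta$. Define

$$\Phi(z)=z+\max\{0,\,1-|z-s(A_0)|/\rho\}\,(q,0).$$

The added term has Lipschitz constant at most $1-1/K$, so $\Phi$ satisfies (4). For each fixed $u$, it is a bijection in $w$ that fixes all $|w|\ge1$. Thus $\Phi$ is a bijection of $Z$. Take $F=\mathrm{id}$ and $\tilde F=\Phi^{-1}$.

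Let $\tilde C$ start at $C(0)$ and solve (1), with $\tilde w(t)$ equal to the first component of $\Phi(z(t))$. By (8),

$$\|\tilde C(t)-C(t)\|\le\int_0^T|\tilde w-w|\,dt\le\kappa\theta\,\frac{T\rho^3}{c\kappa}=O(T\kappa^3\theta^4).$$

For small $c_0$ this is at most $\varepsilon/K$. Then $|\tilde z-\Phi(z)|=|\tilde u-u|\le\varepsilon/K$, so $(\tilde C,\tilde F)$ is an $\varepsilon$-alternative.

The pair $(A_0,A_1)$ is confusable. So are $(B,B)$ and $(HB,HB)$ with $B=MA_0$, since their signals lie outside the ball. Let $J,Q$ attain $d$ in (7).

- If $J=I$, then $\|Q-I\|\le d$. Hence $2\sin(\theta/2)=\|A_1-A_0\|\le2d$.
- If $J=M$, the last two pairs and $MH=H^{-1}M$ give $2=\|H-H^{-1}\|\le2d$.

In both cases $d\ge\theta/3$. The last assertion follows by taking $\theta=4\alpha\varepsilon/\kappa$. ∎

For each sufficiently large fixed $\alpha$ and all sufficiently small $\varepsilon/\kappa$, Theorems 2 and 4 show that the shortest maneuver with $\Delta\le\alpha\varepsilon/\kappa$ has duration $\Theta(\kappa\varepsilon^{-3})$.

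### D. Finite Error Models

For a finite model without noise, Theorem 1 yields exact observability in finite time. The slow turns are needed only in the proof and do not have to be performed.

Let $\xi$ range over an open subset of $\mathbb R^p$, and let $\mathcal Y\subset\mathbb R^6$ be open. An *analytic model* consists of maps $F_\xi:Z\to\mathcal Y$ and compensators $\Gamma_\xi:\mathcal Y\to\mathbb R^6$, jointly real-analytic in parameter and argument, with $\Gamma_\xi\circ F_\xi=\mathrm{id}$. By the analytic inverse function theorem, examples include the identity plus a polynomial of any fixed degree with sufficiently small coefficients.

A *test turn* is a point $(R,b)$ of $\Lambda=SO(3)\times\{|b|<1\}$. To perform it, rest at $C(0)R$ for a positive time, and then turn at constant body rate $b$ for a positive time.

**THEOREM 5** *Fix an analytic model. For almost every list of $2p+4$ test turns, the following holds for every maneuver containing them and for all $C(0),\xi,\tilde\xi$. If a motion $\tilde C$ with signal in $Z$ satisfies $F_{\tilde\xi}(\tilde z)=F_\xi(z)$ almost everywhere, then $\tilde C=JCQ$ and $\Gamma_{\tilde\xi}\circ F_\xi=S_{J,Q}$ for some $J\in\{I,M\}$ and $Q\in SO(3)$.*

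**PROOF OF THEOREM 5** Put $\Phi=\Gamma_{\tilde\xi}\circ F_\xi$, so that $\tilde z=\Phi(z)$. By (2), a signal determines its motion: the rows of the attitude matrix are $k/\kappa$, $u\times k/\kappa$, and $u$.

Apply $\Phi$ to the signal of the turn $Ae^{t\,b\times}$. Let $\Psi(A,b)$ be the matrix that this row formula assigns to the result at $t=0$. Let $w_*$ be the first component of $\Phi(b+A^Ta,A^TU)$. Consider the conditions

$$\Psi(A,b)=\Psi(A,0)\in SO(3),\qquad \frac{d}{dt}\Psi(Ae^{t\,b\times},b)\Big|_{t=0}=\Psi(A,b)(w_*\times)-(a\times)\Psi(A,b). \tag{20}$$

Express membership in $SO(3)$ by $\Psi^T\Psi=I$ and $\det\Psi=1$, and set $A=C(0)R$. The sum of the squared residuals in (20) is then analytic in $(R,b)$ and in $x=(\xi,\tilde\xi,C(0))$, which has dimension $2p+3$.

This sum vanishes at each performed test turn, because $\tilde C$ obeys (1) and is continuous when the turn starts. By Lemma 3, for almost every list, (20) holds for all $A$ and all $|b|\le1$. Hence, for every maneuver $C'$ with piecewise constant rate and signal $z'$, the path $\Psi(C',0)$ is a motion with signal $\Phi(z')$.

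The map $\Phi$ is bounded and Lipschitz on the signals of maneuvers. Theorem 1 therefore applies to all sufficiently fine surveys, with $\eta$ a fixed multiple of $h$. Let $h\to0$ along a subsequence on which the case and $J$ are fixed and $Q$ converges. The rest attitudes become dense, so $\Psi(A,0)$ is either constant or equal to $JAQ$ for all $A$.

If it were constant, then $\tilde z$ and the record would be constant. So would $z$, because $F_\xi$ is injective. This fails at any test turn with $b\ne0$. Therefore $\Phi=S_{J,Q}$ on the signals of maneuvers, and on all of $Z$ by analyticity. Finally, $\tilde C$ and $JCQ$ have the same signal and so coincide. ∎

**REMARK 3** The memoryless assumption cannot be dropped. With $k$ as in (2), consider the one-parameter family

$$\tilde F(w,u,\dot u)=\big(w+(\cos\theta-1)\,u\times k-\sin\theta\;k,\ \ u\big).$$

On the motion $\tilde C=R_U(\theta)C$, the added term equals $\tilde C^T(R_U(\theta)a-a)=w-\tilde w$. The output is thus exactly the signal of $C$, for every maneuver and every heading offset $\theta$. For $0<\theta<2\pi$, the motion $\tilde C$ has the form $JCQ$ only if $R_U(\theta)v=Jv$, which confines $v$ to one axis. Dependence of the gyroscope error on the first derivative of specific force can therefore hide north completely.

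## IV. NUMERICAL ILLUSTRATION

The values below are evaluations of the formulas; no simulation was run. We use the setting of [1]: latitude 28.2204 deg, table rate 10 deg/s, and gyroscope error 0.01 deg/h, here treated as a bound on the noise. Then $\kappa\approx3.7\times10^{-4}$ and $\varepsilon\approx2.8\times10^{-7}$. The factor $1/\kappa$ that separates the two leveling orders in Table I is about 2700.

Take (17) with $\theta=\varepsilon/\kappa\approx7.5\times10^{-4}$. On every maneuver, its accelerometer record equals that of a perfect unit, and its gyroscope record differs by at most 0.01 deg/h. By the first inequality in (18), the two explanations nevertheless disagree about the level by at least 38 arcsec at some attitude. An uncompensated accelerometer bias of 50 $\mu$g corresponds to about 10 arcsec. Excluding this alternative requires outside information, such as table angles or prior bounds on the second-order coefficients.

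For the same data, $\kappa\varepsilon^{-3}$ is about $10^{17}$ s, with the constants ignored. The survey is therefore not a practical procedure at navigation-grade accuracy. Its role is to show that the lower bounds have the correct order.

## V. CONCLUSIONS AND FUTURE WORKS

The constant-bias model of [1] can be enlarged to arbitrary memoryless bi-Lipschitz sensors while retaining the order of the classical gyrocompassing accuracy, up to body axes and polarity. The enlargement has two costs, both determined here up to constants. The leveling error rises from order $\varepsilon$ to order $\varepsilon/\kappa$, already for quadratic sensors when $\varepsilon\le\kappa^2$. Calibration for subsequent static alignment takes time of order $\kappa\varepsilon^{-3}$. The positive results fail at the poles and for sensors that respond to the derivative of specific force.

For programs that must work from every initial attitude, the optimal duration lies between orders $\kappa\varepsilon^{-3}$ and $\kappa\varepsilon^{-6}$, and we have not closed this gap. Random noise, which can be averaged, and the lever arm mentioned in [1] are also outside the present analysis.

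## APPENDIX

### A. Proof of Lemma 1

Shift time so that the instant of interest is 0, and choose $\tau=\pm1/2$ in the interval. Let $G=C_1C_2^T$. Since $u_1$ and $u_2$ are continuous, $|GU-U|\le\eta$ throughout the interval. By (8),

$$W(\tau)G(\tau)W(\tau)^T=G(0)+O(\eta).$$

Applying this to $U'=W(\tau)U$ gives $G(0)U'=U'+O(\eta)$.

We have $|U'-U|=2(\kappa/\Omega)\sin(\Omega/4)\in[0.49\kappa,\,0.5\kappa]$. The horizontal part $q$ of $U'$ therefore has length at least $\kappa/3$. The rotation $G(0)$ moves $U$ and $q$, and hence $U\times q$, by $O(\eta)$. The vector $a$ is a combination of these three vectors with coefficients at most 3 in magnitude. Thus $|C_1(0)^Ta-C_2(0)^Ta|=|a-G(0)a|=O(\eta)$. ∎

### B. Proof of Lemma 2

a) Let $t_m$ be the midpoint of the interval. If $t\le t_m$, apply Lemma 1 to the pieces of the motion on $[t,t+1]$ and $[t_m,t_m+1]$. Otherwise use $[t-1,t]$ and $[t_m-1,t_m]$. In both cases $s(C(t))=s(C(t_m))+O(\eta)$.

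b) Let the interval start at 0. By part a, the body rate $b=w-C^Ta$ equals a constant $b_0$ up to $O(\eta)$. Hence

$$C(t)=C(0)e^{t\,b_0\times}+O(\eta t).$$

Part a and (3) also give $C(t)=C(0)+O(\eta/\kappa)$. It follows that

$$2|\sin(t|b_0|/2)|=O(\eta/\kappa)\qquad(0\le t\le1/\kappa).$$

For small $c_0$ the right side is below 1, so $t|b_0|$ never reaches $\pi/3$. Taking $t=1/\kappa$ gives $|b_0|=O(\eta)$. Thus $w=C^Ta+O(\eta)$, and part a completes the proof. ∎

### C. Proof of Lemma 3

Fix a countable atlas of $\Lambda$. Suppose $\varphi(x,\cdot)\not\equiv0$ but $\varphi(x,\lambda_i)=0$ for all $i$. By analyticity and connectedness, each of these zeros has finite order. For each $i$ there is therefore a partial derivative $\varphi_i$ of $\varphi$ in $\lambda$, possibly of order zero, with

$$\varphi_i(x,\lambda_i)=0,\qquad \nabla_\lambda\varphi_i(x,\lambda_i)\ne0 .$$

For a fixed choice of charts and derivatives, these conditions define a submanifold of $\mathcal X\times\Lambda^m$ of codimension $m$. Its dimension is less than that of $\Lambda^m$, so its projection to $\Lambda^m$ has measure zero. There are only countably many such choices. ∎
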